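# Energy-Based Distributionally Robust Optimization Layers without Uniqueness: Convergence of Values and Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Ning, and Du (2024) train mixed-integer distributionally robust optimization (DRO) layers through an energy-based surrogate. They prove that it epi-converges as the temperature vanishes, provided the optimal integer decision is almost surely unique at every parameter. Ordinary neural networks can violate this condition, and the theorem gives neither a rate nor a guarantee for stationary points. In this paper, we address all three issues for models definable in an o-minimal structure, a class that includes the usual networks and second-order conic layers. We prove that the surrogate epi-converges for every data distribution, with no uniqueness, continuity, or margin condition on the layer, and we identify the limit. For subanalytic models and covariates with a bounded density, the convergence has a Hölder rate. If the density-weighted conditional loss is also smooth, the gradients converge along each piece of a finite partition into manifolds. This yields a stationarity condition for every limit of approximate stationary points, including limits at ties. Examples show that the relaxed limit, the model-dependent exponent, and the partition are all necessary.

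## 1. Introduction

Decision-focused learning trains a predictive model on the loss of the decisions it induces (Elmachtoub and Grigas, 2022). For convex problems, the decisions can be differentiated implicitly (Agrawal et al., 2019). Integer decisions are piecewise constant and must first be smoothed.

Ma et al. (2024) proposed such a smoothing for DRO layers with mixed-integer decisions. They replace the optimal integer decision by a Gibbs distribution with temperature $\lambda$. Their main result, Theorem 4.13, states that the resulting surrogate $\mathcal R_\lambda$ epi-converges to the true value function $\mathcal R$, so that limits of global minimizers are global minimizers.

On the side of the hypotheses, ties must have probability zero at every parameter. This excludes a network whose parameter set lets it move through constant predictions from one optimal decision to another (Section 3.2).

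On the side of the conclusion, the result is qualitative and concerns global minimizers. Training produces approximate stationary points, which epi-convergence does not control.

We close these gaps by using the tame geometry of the layer. Our contributions are the following.

- We prove epi-convergence without uniqueness, for every definable model and every distribution. The limit equals $\mathcal R$ wherever the hypotheses of Ma et al. hold (Theorem 4.3).
- We derive a Hölder rate for subanalytic models without a margin condition (Theorem 4.5).
- We prove convergence of gradients along the pieces of a finite partition that depends on neither the loss nor the density. The result covers all limit points and needs no transversality (Theorems 4.7 and 4.9).
- As an application, we show that the true loss of warm-started training converges under every decreasing temperature schedule (Corollary 5.1).

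## 2. Related Literature

We review the work on smoothed discrete decisions according to the quantity that is shown to converge.

**Convergence of values.** For the perturbed optimizers of Berthet et al. (2020), Aubin-Frankowski et al. (2024) bound the smoothing bias under density or moment conditions that hold uniformly in the parameter. For softmax routing, Rastegar (2026) proves an $O(\lambda^\alpha)$ bound and $\Gamma$-convergence, assuming that the top-two margin is below $t$ with probability $O(t^\alpha)$ uniformly in the parameter. Such conditions exclude ties of positive probability.

**Convergence of gradients.** Wagner et al. (2024) prove uniform convergence of gradients for sigmoid-smoothed programs. Their parameter acts through a diffeomorphism of the random input, a structure that a learned ambiguity set generally lacks. The landscape theorem of Rastegar (2026) takes the transfer of derivatives as a hypothesis.

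**Tame optimization.** The projection formula for subgradients of definable functions is due to Bolte et al. (2007). It underlies the stationarity notion that Bolte and Pauwels (2021) use for backpropagation. Bolte et al. (2023) apply subanalytic integration to expected losses with locally Lipschitz integrands.

The work closest to our first-order results is Schechtman (2024), who proves a projection formula for limits of gradients of a definable, continuously convergent family. We borrow the form of that conclusion. The theorem itself does not apply here, because the integral $\mathcal R_\lambda$ need not be definable and continuous convergence can fail at ties. We instead bound the gradient error by a definable quantity that does not involve the loss. We then control that quantity by a wing argument of the kind used in stratification theory (Loi, 1998).

## 3. Background

This section fixes the notation and recalls the theorem that we improve.

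### 3.1. Mixed-Integer DRO Layers

A model $M_\phi$ with parameter $\phi\in\Phi\subset\mathbb R^n$ maps a covariate $z\in Z\subset\mathbb R^d$ to the parameter $\theta$ of an ambiguity set $\mathscr U(\theta)$. A decision has an integer part $x$ in a finite set $\mathcal X_d$ and a continuous part $u\in\mathcal X_c(x)\subset\mathbb R^{n_2}$. Define

$$F_x(\phi,z)=\min_{u\in\mathcal X_c(x)}\ \sup_{\mathbb Q\in\mathscr U(M_\phi(z))}\mathbb E_{y\sim\mathbb Q}\,c((x,u),y),\qquad \Delta_x=F_x-\min_{x'}F_{x'}.$$

We assume that the minimum defining $F_x$ is finite and attained, and we let $u_x(\phi,z)$ be a chosen minimizer. The data $(z,y)$ have law $\mathbb P$, and $l$ denotes the decision loss.

### 3.2. Energy-Based Surrogate

For $\lambda\in(0,1]$, the surrogate value function is

$$\mathcal R_\lambda(\phi)=\mathbb E\sum_x p_\lambda(x\mid\phi,z)\,l\big((x,u_x(\phi,z)),y\big),\qquad p_\lambda(x\mid\phi,z)\propto e^{-\Delta_x(\phi,z)/\lambda}.$$

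The true value function $\mathcal R$ is given by the same formula with $p_0$ uniform on the optimal integer decisions. A sequence $\mathcal R_{\lambda_k}$ *epi-converges* to $g$ if, at every $\phi$, all sequences $\phi_k\to\phi$ satisfy $\liminf\mathcal R_{\lambda_k}(\phi_k)\ge g(\phi)$ and some such sequence satisfies $\mathcal R_{\lambda_k}(\phi_k)\to g(\phi)$.

For a bounded loss that is continuous in $u$, Ma et al. prove epi-convergence to $\mathcal R$. Their hypotheses give the following condition.

**(U)** The minimizers $u_x$ are unique, $F_x$ and $u_x$ are continuous in $\phi$, and for every $\phi$ the optimal integer decision is almost surely unique.

Suppose that $\Phi$ contains a path of models that are constant in $z$, as happens when the output weights of a network are zero and its output bias varies. Suppose also that the two ends have different optimal decisions. A unique optimum is locally constant along the path, so some parameter on it has a tie for every $z$. Then (U) fails for every distribution.

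### 3.3. Definable Functions

An *o-minimal structure* is a class of subsets of Euclidean spaces, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products, and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. A function is definable if its graph is.

The structure $\mathbb R_{\rm an}$ is generated by analytic functions restricted to compact boxes, and we call its members *subanalytic*. Adding the exponential function gives the o-minimal structure $\mathbb R_{\rm an,exp}$. Appendix A lists the facts we use.

## 4. Convergence of the Energy-Based Surrogate

We replace (U) by the following assumption. Section 5 explains why the usual models are definable.

**Assumption 4.1.** The sets $\Phi,Z$ and the maps $F_x,u_x$ are definable in one o-minimal structure. The set $\Phi$ is compact, and $u_x(\cdot,z)$ is bounded for each $z$. The loss is measurable, bounded, and continuous in $u\in\mathbb R^{n_2}$.

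To keep the exponential out of the geometry, we encode the output of the layer by

$$U_\lambda(\phi,z)=\Big(\frac{\lambda}{\lambda+\Delta_x},\,u_x\Big)_{x\in\mathcal X_d},\qquad U_0(\phi,z)=\big(\mathbb 1\{\Delta_x=0\},\,u_x\big)_{x\in\mathcal X_d}.$$

These vectors lie in the closed set $\mathcal K=\{(w_x,u_x)_x:\ w_x\ge0,\ \max_xw_x=1\}$. A *policy* is a measurable map $U=(w_x,u_x)_x:Z\to\mathcal K$. Let $\chi(t)=e^{1-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. The value of a policy is

$$\mathcal J(U)=\mathbb E\,\frac{\sum_x\chi(w_x(z))\,l((x,u_x(z)),y)}{\sum_x\chi(w_x(z))}.\tag{1}$$

The function $\chi$ is smooth and the denominator is at least one. Since $\chi(\lambda/(\lambda+\Delta))=e^{-\Delta/\lambda}$, we have $\mathcal R_\lambda(\phi)=\mathcal J(U_\lambda(\phi,\cdot))$ and $\mathcal R(\phi)=\mathcal J(U_0(\phi,\cdot))$.

**Definition 4.2.** A pair $(\phi,z)$ is *stable* if $U_\lambda(\phi',z)\to U_0(\phi,z)$ as $(\phi',\lambda)\to(\phi,0^+)$. A parameter $\phi$ is *regular* if $(\phi,z)$ is stable almost surely. The set of regular parameters is $\Phi_{\rm reg}$.

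A unique optimum stays optimal under small continuous perturbations, so (U) implies $\Phi_{\rm reg}=\Phi$.

### 4.1. Epi-Convergence without Uniqueness

At a tie, the limiting policy depends on how the parameter approaches the tie as the temperature falls. The next theorem shows that an epi-limit exists nevertheless.

**Theorem 4.3.** *Under Assumption 4.1, for every distribution $\mathbb P$ there is a function $\mathcal R_*$ with the following properties.*

*(i) $\mathcal R_{\lambda_k}$ epi-converges to $\mathcal R_*$ for every sequence $\lambda_k\to0^+$. Moreover, $\inf\mathcal R_{\lambda_k}\to\min\mathcal R_*$, and cluster points of $o(1)$-minimizers of $\mathcal R_{\lambda_k}$ minimize $\mathcal R_*$.*

*(ii) For every definable curve $\gamma$ in $\Phi$ with $\gamma(0^+)=\phi$, the limit $U^\gamma(z)=\lim_{\lambda\to0^+}U_\lambda(\gamma(\lambda),z)$ exists for all $z$, and*
$$\mathcal R_*(\phi)=\inf_\gamma\mathcal J(U^\gamma).$$

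*(iii) $\mathcal R_*\le\mathcal R$, with equality on $\Phi_{\rm reg}$.*

*Proof.* Given in Appendix B.1. ∎

If the $F_x$ are continuous in $\phi$, then $U^\gamma$ gives zero weight to each $x$ with $\Delta_x(\phi,z)>0$. In that case $\mathcal R_*$ is the value of solving the DRO problem exactly and breaking ties by the best randomized rule that the model can generate.

### 4.2. Convergence Rate

A rate needs some control of the covariate distribution. The next assumption does not refer to the decision boundaries.

**Assumption 4.4.** The structure in Assumption 4.1 is $\mathbb R_{\rm an}$. The set $Z$ is bounded, and the maps $u_x$ take values in a closed ball $\mathbb B$. The covariate has a bounded density $\varrho$ that is positive almost everywhere on $Z$. The loss is Lipschitz in $u\in\mathbb B$, uniformly in $y$.

We say that an object *depends only on the layer* if it is determined by $\Phi$, $Z$, and the maps $F_x,u_x$.

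**Theorem 4.5.** *Under Assumptions 4.1 and 4.4, there are a constant $C$ and an exponent $\alpha>0$, the latter depending only on the layer, such that the following hold for all $\lambda\in(0,1]$.*

*(i) The epigraphs of $\mathcal R_\lambda$ and $\mathcal R_*$ are within Hausdorff distance $C\lambda^\alpha$, and $|\inf\mathcal R_\lambda-\min\mathcal R_*|\le C\lambda^\alpha$.*

*(ii) If $\Phi_{\rm reg}=\Phi$, in particular under (U), then $\sup_\Phi|\mathcal R_\lambda-\mathcal R|\le C\lambda^\alpha$.*

*Proof.* Given in Appendix B.2. ∎

### 4.3. Convergence of Gradients

For first-order statements, we require smoothness of the conditional loss. The model and the layer may remain nonsmooth.

**Assumption 4.6.** Each function $\Lambda_x(z,u)=\varrho(z)\,\mathbb E[l((x,u),y)\mid z]$ agrees on $Z\times\mathbb B$ with a $C^2$ function on $\mathbb R^d\times\mathbb R^{n_2}$.

We write $v\in\hat\partial\mathcal R_\lambda(\phi)$ if

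$$\mathcal R_\lambda(\phi')\ge\mathcal R_\lambda(\phi)+\langle v,\phi'-\phi\rangle-o(|\phi'-\phi|)\qquad\text{for }\phi'\in\Phi.$$

This set contains the gradient whenever it exists, and it contains $0$ at local minimizers.

**Theorem 4.7.** *Under Assumptions 4.1, 4.4, and 4.6, the set $\Phi_{\rm reg}$ has a finite partition into $C^1$ manifolds, called strata. They are definable in $\mathbb R_{\rm an,exp}$, depend only on the layer, and have the following properties.*

*(i) $\mathcal R$ is $C^1$ on each stratum $S$. If $\phi_k\to\phi\in S$ in $\Phi$, $\lambda_k\to0^+$, and $v_k\in\hat\partial\mathcal R_{\lambda_k}(\phi_k)$, then*
$$\langle v_k,h\rangle=D(\mathcal R|_S)(\phi)h+o(1+|v_k|)\qquad\text{for all }h\in T_\phi S.$$
*In particular, if $v_k\to0$, then $\phi$ is a critical point of $\mathcal R|_S$.*

*(ii) The $n$-dimensional strata cover $\Phi$ up to a Lebesgue null set. There is $\beta>0$ such that each of their points has a neighborhood on which $\mathcal R_\lambda-\mathcal R$ is Lipschitz with constant $O(\lambda^\beta)$.*

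*Proof.* Given in Appendices B.3 and B.4. ∎

The points $\phi_k$ need not lie in $S$, and no relation between $\lambda_k$ and $|\phi_k-\phi|$ is required.

### 4.4. Convergence of Gradients at Ties

Several limiting policies can lie over an irregular parameter. To separate them, we enlarge the parameter space.

**Definition 4.8.** A *limit family* consists of a subanalytic set $\hat\Phi$ and subanalytic maps
$$\pi:\hat\Phi\to\Phi,\qquad V:\hat\Phi\times Z\to\mathcal K,\qquad\delta:\hat\Phi\times\Phi\times(0,1]\to(0,\infty),$$
with $V$ bounded, such that each $\xi\in\hat\Phi$ satisfies:

(a) $\delta(\xi,\phi,\lambda)\ge\max\{\lambda,|\phi-\pi(\xi)|\}$ and $\inf_{\phi,\lambda}\delta(\xi,\phi,\lambda)=0$;

(b) for almost every $z$, $U_\lambda(\phi,z)\to V(\xi,z)$ as $\delta(\xi,\phi,\lambda)\to0$.

We write $(\phi_k,\lambda_k)\to\xi$ when $\delta(\xi,\phi_k,\lambda_k)\to0$, and we set $\hat{\mathcal R}(\xi)=\mathcal J(V(\xi,\cdot))$.

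**Theorem 4.9.** *Under Assumptions 4.1, 4.4, and 4.6, there are a limit family and a finite partition of $\hat\Phi$ into $C^1$ manifolds, depending only on the layer, with the following properties.*

*(i) Every sequence $(\phi_k,\lambda_k)$ with $\lambda_k\to0^+$ has a subsequence converging to some $\xi\in\hat\Phi$, along which $\mathcal R_{\lambda_k}(\phi_k)\to\hat{\mathcal R}(\xi)$. Moreover, $\mathcal R_*(\phi)=\min_{\pi(\xi)=\phi}\hat{\mathcal R}(\xi)$.*

*(ii) The maps $\pi$ and $\hat{\mathcal R}$ are $C^1$ on each stratum $S$. If $(\phi_k,\lambda_k)\to\xi\in S$ and $v_k\in\hat\partial\mathcal R_{\lambda_k}(\phi_k)$, then*
$$\langle v_k,D(\pi|_S)(\xi)h\rangle=D(\hat{\mathcal R}|_S)(\xi)h+o(1+|v_k|)\qquad\text{for all }h\in T_\xi S.\tag{2}$$

*Proof.* Given in Appendices B.3 and B.5. ∎

The zero-temperature problem is therefore finite-dimensional. Approximate stationary points of the surrogate accumulate only at points that are critical for this problem on their strata.

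## 5. Application: Training with a Decreasing Temperature

Consider the second-order conic ambiguity sets of Ma et al. with conic data that are semialgebraic in $\theta$, such as their moment and norm constraints. Their Theorem 4.5 expresses the worst-case expectation as the value of a cone program. Hence the optimal values are semialgebraic in $\theta$, and the minimizers can be chosen semialgebraically. Their projection layer with nearest-neighbor weights is semialgebraic as well.

Networks with ReLU, sigmoid, tanh, or softplus activations are definable in $\mathbb R_{\rm an,exp}$, and they are subanalytic when $\Phi$ and $Z$ are bounded and subanalytic. Our definability requirements therefore hold for these pipelines.

In training, the temperature is lowered in stages, and each stage starts from the output of the previous one.

**Corollary 5.1.** *Let Assumptions 4.1, 4.4, and 4.6 hold with $\Phi_{\rm reg}=\Phi$, and let $\lambda_k\searrow0$ be arbitrary. Suppose that*
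$$\mathcal R_{\lambda_k}(\phi_k)\le\mathcal R_{\lambda_k}(\phi_{k-1}),\qquad v_k\in\hat\partial\mathcal R_{\lambda_k}(\phi_k),\qquad v_k\to0.$$
*Then $\mathcal R(\phi_k)$ converges, and every cluster point of $(\phi_k)$ is critical for $\mathcal R$ on its stratum. If the $\Lambda_x$ are subanalytic on $Z\times\mathbb B$, the limit value lies in a finite set that is independent of the schedule and of the initial point.*

*Proof.* Given in Appendix B.6. ∎

## 6. Toy Examples

DRO layers with one binary variable already explain the form of our statements.

**Proposition 6.1.** *Each of the following occurs for such a layer.*

*(i) Assumption 4.1 holds and $\min\mathcal R_*<\inf\mathcal R$.*

*(ii) The model is $C^\infty$ and all of Assumption 4.1 except definability holds, but $\mathcal R_\lambda$ has no epi-limit.*

*(iii) For any given integer $j\ge1$, (U) and all our assumptions hold, and $\mathcal R_\lambda-\mathcal R\ge\lambda^{1/j}/4$.*

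*(iv) (U) and all our assumptions hold, and $\mathcal R$ is affine with nonzero slope. Yet local minimizers of $\mathcal R_\lambda$ converge to an interior point of $\Phi$.*

*Proof.* Given in Appendix B.7. ∎

By (iv), criticality on a stratum cannot be strengthened to ordinary or Clarke stationarity.

## 7. Discussion of Limitations

The theorem of Ma et al. also covers non-definable models that satisfy (U), whereas we need definability and a compact parameter set. Our exponents and constants are not explicit, and Proposition 6.1(iii) rules out a universal value of $\alpha$. When a margin condition is known, earlier bounds can be more informative.

Theorem 4.3 applies to empirical distributions, but the other theorems concern covariates with a density. Criticality imposes no condition on the finitely many zero-dimensional strata. We do not analyze the sampling error of gradient estimates.

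## 8. Conclusion

For definable mixed-integer DRO layers, we showed that the energy-based surrogate has an epi-limit without any uniqueness condition. In the subanalytic case, we obtained a Hölder rate and a first-order condition for all limits of approximate stationary points. The proofs use only the maps $F_x$ and $u_x$, so they apply equally to other definable mixed-integer layers.

## A. Supplementary Background Material

### A.1. Results from Tame Geometry

**(F1) Basic properties** (van den Dries, 1998).

- Infima, suprema, limits, and derivatives of definable functions are definable.
- A definable function of one variable is piecewise continuous and monotone. The number of pieces is bounded within a definable family.
- Definable choice and curve selection hold.
- Finitely many definable sets and functions admit a finite decomposition into $C^1$ cells, compatible with the sets, on which the functions are $C^1$. It projects to cell decompositions in the leading coordinates.
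- Each cell of dimension $\ell$ is definably diffeomorphic to an open subset of $\mathbb R^\ell$.
- A definable subset of $\mathbb R^\ell$ is null if and only if it has empty interior, if and only if it has dimension below $\ell$. The boundary of a definable set is null.

**(F2) Growth** (van den Dries and Miller, 1996). A subanalytic function on $(0,\varepsilon)$ either vanishes near $0$ or is asymptotic to $ct^q$, with $c\neq0$ and $q$ rational.

**(F3) Finite approximation** (Laskowski, 1992; Vapnik and Chervonenkis, 1971). Definable families of sets have finite VC dimension. Applying this to level sets gives the following. For a uniformly bounded definable family of functions, a Borel probability $\mu$, and $\varepsilon>0$, there are points $z_1,\dots,z_N$ such that $|\int g\,d\mu-N^{-1}\sum_ig(z_i)|\le\varepsilon$ for every member $g$.

**(F4) Integration** (Comte et al., 2000). If $g(t,s)\ge0$ is subanalytic, then $t\mapsto\int g(t,s)\,ds\in[0,\infty]$ is definable in $\mathbb R_{\rm an,exp}$.

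**(F5) Hausdorff limits** (Lion and Speissegger, 2004; van den Dries, 2005). Consider a definable family of nonempty compact subsets of a fixed ball. Its closure in the Hausdorff metric is the collection of fibers of a family definable in the same structure.

### A.2. Elementary Estimates

The following estimates are of a standard type (see Yomdin and Comte, 2004). Functions on $Z$ are extended by zero. Let $\operatorname{osc}_rg(z)$ be the diameter of $g(z+[-r,r]^d)$. For $g\ge0$, put

$$\nu(g)=\sup\{r>0:\ g>r\text{ on some cube of side }2r\},\qquad\sup\emptyset=0.$$

**Lemma A.1.** *In (a)–(c), let $g$ range over a uniformly bounded definable family, and let $Z$ be bounded. The constants do not depend on the member $g$.*

*(a) $\int_Z\operatorname{osc}_rg\le Cr$ for all $r>0$.*

*(b) If $g\ge0$ is defined on $Z$, then $\nu(g)^{d+1}\le\int_Zg\le C\nu(g)$.*

*(c) Let $B'\subset\operatorname{int}B$ be compact boxes, let $g$ be defined on $B$, and let $e$ be a signed coordinate vector. For small $t>0$,*
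$$\int_{B'}|g(\sigma+te)-g(\sigma)|\,d\sigma\le Ct\sup_B|g|.$$

*(d) Let $\eta:D\times(0,1)\to[0,\infty)$ be definable and nondecreasing in its last argument, with $\eta(\cdot,0^+)=0$. Take a cell decomposition compatible with $D\times(0,1)$ on whose cells $\eta$ is continuous. Then $\eta(\cdot,\tau)\to0$ uniformly on compact subsets of each projected cell in $D$.*

*Proof.* We may treat each component of $g$ separately.

(a) Let $A_0$ be $\{g>c\}$ or $\{g\le c\}$, and define $A_i=\{z:z+[-r,r]e_i\subset A_{i-1}\}$. By (F1), these sets meet every coordinate line in a uniformly bounded number of intervals. Fubini's theorem gives $\operatorname{vol}(Z\cap(A_{i-1}\setminus A_i))\le Cr$. The set $A_d$ consists of the centers of the cubes of side $2r$ contained in $A_0$. Hence the points of $Z$ whose cube meets both $\{g>c\}$ and $\{g\le c\}$ have volume at most $Cr$. Integrating over $c$ in a bounded interval containing the range of $g$ proves (a).

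(b) The lower bound follows from the definition. If $r>\nu(g)$, every cube of side $2r$ contains a point where $g\le r$. Thus $g\le r+\operatorname{osc}_rg$, and (a) applies.

(c) By (F1), the total variation of $g$ on each coordinate segment of $B$ is at most $C\sup_B|g|$. On each segment, the integral of the increment is at most $t$ times this variation.

(d) The lowest cell of $D\times(0,1)$ over a projected cell has the form $\{(a,\tau):0<\tau<b(a)\}$, with $b$ positive and continuous. On a compact subset of the projected cell, $\eta(\cdot,\tau)$ is therefore continuous for small $\tau$. Dini's theorem gives the claim. ∎

## B. Proofs

### B.1. Proof of Theorem 4.3

Identify policies that agree almost surely. The pairs $(\phi,U)$ form a complete metric space under

$$\mathsf d\big((\phi,U),(\phi',U')\big)=|\phi-\phi'|+\mathbb E\min\{1,|U(z)-U'(z)|\}.$$

By bounded convergence, $\mathcal J$ is continuous on this space. Put $a_{\phi,\lambda}=(\phi,U_\lambda(\phi,\cdot))$ and $\mathcal A_\lambda=\{a_{\phi,\lambda}:\phi\in\Phi\}$. We first show that $\mathcal A_\lambda$ has a Hausdorff limit.

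Fix $\varepsilon>0$, and apply (F3) to the functions $\min\{1,|U_\lambda(\phi,\cdot)-U_{\lambda'}(\phi',\cdot)|\}$. With the resulting points, define

$$T(\phi,\lambda)=\big(\phi,U_\lambda(\phi,z_1),\dots,U_\lambda(\phi,z_N)\big).$$

For all parameters and temperatures,

$$\mathsf d(a_{\phi,\lambda},a_{\phi',\lambda'})\le\varepsilon+2|T(\phi,\lambda)-T(\phi',\lambda')|.\tag{3}$$

The map $T$ is definable and takes values in a compact ball. Since $\varepsilon$ is arbitrary, (3) shows that $\bigcup_\lambda\mathcal A_\lambda$ is totally bounded, so it has compact closure.

For each $b$ in this ball, $\lambda\mapsto\operatorname{dist}(b,T(\Phi,\lambda))$ is bounded and definable. It therefore converges as $\lambda\to0^+$. These functions are $1$-Lipschitz in $b$, so the convergence is uniform in $b$. Hence the sets $T(\Phi,\lambda)$ are Cauchy in the Hausdorff distance.

By (3), $\limsup_{\lambda,\lambda'\to0}\mathsf d_H(\mathcal A_\lambda,\mathcal A_{\lambda'})\le\varepsilon$ for every $\varepsilon$. Thus $\mathcal A_\lambda$ converges to a compact set $\mathcal A_0$. This set contains $(\phi,U_0(\phi,\cdot))$ for every $\phi$. Define

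$$\mathcal R_*(\phi)=\min\{\mathcal J(U):(\phi,U)\in\mathcal A_0\}.\tag{4}$$

(i) Let $\phi_k\to\phi$. Every subsequence of $a_{\phi_k,\lambda_k}$ has a further subsequence converging to some $(\phi,U)\in\mathcal A_0$. Hence $\liminf\mathcal R_{\lambda_k}(\phi_k)\ge\mathcal R_*(\phi)$. Conversely, a minimizer in (4) is a limit of points of $\mathcal A_{\lambda_k}$, which gives a sequence attaining $\mathcal R_*(\phi)$.

The same two observations give $\inf\mathcal R_{\lambda_k}\to\min_{\mathcal A_0}\mathcal J=\min\mathcal R_*$. The claim on cluster points now follows from the liminf inequality.

(ii) For each $z$, the map $\lambda\mapsto U_\lambda(\gamma(\lambda),z)$ is bounded and definable. Hence $U^\gamma$ exists and $(\phi,U^\gamma)\in\mathcal A_0$.

Conversely, let $(\phi,U)=\lim a_{\phi_k,\lambda_k}$ with $\lambda_k\to0$, and fix $\varepsilon$ and $T$ as above. Along a subsequence, $T(\phi_k,\lambda_k)$ converges to some $b$. Curve selection in the graph of $T$ gives a definable curve $(\phi(t),\lambda(t))$ along which $\lambda(t)\to0^+$ and $T\to b$. The function $\lambda(t)$ is eventually continuous and strictly monotone, so we can write this curve as $(\gamma(\lambda),\lambda)$.

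Passing to the limit in (3) gives $\mathsf d((\phi,U),(\phi,U^\gamma))\le\varepsilon$. The policies $U^\gamma$ are therefore dense among those in (4).

(iii) The policy $U_0(\phi,\cdot)$ is feasible in (4). If $\phi$ is regular, it is the only feasible policy. ∎

### B.2. Proof of Theorem 4.5

The policies $U_\lambda(\phi,\cdot)$ are now uniformly bounded. By (1) and Assumption 4.4, $\mathcal J$ is Lipschitz for the norm $\|\cdot\|_1$ of $L^1(Z)$ on policies whose continuous parts lie in $\mathbb B$.

Apply Appendix B.1 to the uniform law on $Z$. It shows that $\mathcal A_\lambda$ converges in the Hausdorff distance induced by $|\phi-\phi'|+\|U-U'\|_1$. The limit is still $\mathcal A_0$, because the two covariate laws have the same null sets.

(i) Consider the bounded subanalytic function

$$\omega(t)=\sup_{0<\lambda,\lambda'\le t}\ \sup_{\phi}\ \inf_{\phi'}\Big\{|\phi-\phi'|+\nu\big(|U_\lambda(\phi,\cdot)-U_{\lambda'}(\phi',\cdot)|\big)\Big\}.$$

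The lower bound in Lemma A.1(b) gives $\omega(0^+)=0$. By (F2), $\omega(t)\le Ct^\alpha$ for some $\alpha>0$ depending only on the layer.

By the upper bound in Lemma A.1(b), $\mathcal A_\lambda$ and $\mathcal A_{\lambda'}$ are within distance $C\lambda^\alpha$ whenever $\lambda'\le\lambda$. Letting $\lambda'\to0$ gives the same bound for $\mathcal A_\lambda$ and $\mathcal A_0$. By (4) and the Lipschitz property of $\mathcal J$, each $\phi$ has points $\phi',\phi''$ within distance $C\lambda^\alpha$ such that

$$\mathcal R_\lambda(\phi')\le\mathcal R_*(\phi)+C\lambda^\alpha,\qquad\mathcal R_*(\phi'')\le\mathcal R_\lambda(\phi)+C\lambda^\alpha.$$

Both assertions in (i) follow.

(ii) Let $\phi_k\to\phi$ and $\lambda_k\to0$. At a stable pair $(\phi,z)$, both $U_{\lambda_k}(\phi_k,z)$ and $U_0(\phi_k,z)=\lim_{\lambda\to0}U_\lambda(\phi_k,z)$ converge to $U_0(\phi,z)$. Compactness of $\Phi$ and bounded convergence give $\sup_\phi\|U_\lambda(\phi,\cdot)-U_0(\phi,\cdot)\|_1\to0$.

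By Lemma A.1(b), the subanalytic function $\sup_\phi\nu(|U_\lambda(\phi,\cdot)-U_0(\phi,\cdot)|)$ also tends to zero. Apply (F2) and Lemma A.1(b) again, decreasing $\alpha$ if needed, to obtain

$$\sup_\phi\|U_\lambda(\phi,\cdot)-U_0(\phi,\cdot)\|_1\le C\lambda^\alpha.\tag{5}$$

Since $\mathcal J$ is Lipschitz, (ii) follows. ∎

### B.3. A Projection Formula for Limit Families

Theorems 4.7 and 4.9 both rest on the following result.

**Proposition B.1.** *Let Assumptions 4.1, 4.4, and 4.6 hold. For every limit family, $\hat\Phi$ has a finite partition into $\mathbb R_{\rm an,exp}$-definable $C^1$ manifolds on which $\pi$ and $\hat{\mathcal R}$ are $C^1$ and (2) holds. The partition depends only on the layer and the limit family.*

*Proof.* Extend each $\Lambda_x$ as in Assumption 4.6. Choose a smooth positive function $q$ with $q(t)=t$ for $t\ge1$, and put

$$H\big(z,(w_x,u_x)_x\big)=\frac{\sum_x\chi(w_x)\Lambda_x(z,u_x)}{q\big(\sum_x\chi(w_x)\big)}.$$

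Then $H$ is $C^2$ on the whole Euclidean space, and $\mathcal J(U)=\int_ZH(z,U(z))\,dz$ for all policies considered below.

**Step 1: coordinates that follow the decision boundaries.** Define

$$\eta(\xi,z,\tau)=\sup\{|U_\lambda(\phi,z)-V(\xi,z)|:\ \delta(\xi,\phi,\lambda)\le\tau\},$$

and let $D_0=\{(\xi,z):\eta(\xi,z,0^+)=0\}$. Take a subanalytic $C^1$ cell decomposition in the variables $(\xi,z,\tau)$ that is compatible with $\hat\Phi\times Z\times(0,1)$ and $D_0\times(0,1)$. Choose it so that $\eta$, $V$, and $\pi$ are $C^1$ on the corresponding cells.

Fix a projected cell $Q\subset\hat\Phi$. Consider the cells in $Q\times Z$ whose fibers over $Q$ are open. Their fibers cover $Z$ up to a null set, and these cells lie in $D_0$ by Definition 4.8(b). Each has the form

$$\{(\xi,z):\ \xi\in Q,\quad a_i(\xi,z_{<i})<z_i<b_i(\xi,z_{<i}),\quad1\le i\le d\}.$$

Parametrize it recursively by $z_i=a_i+s_i(b_i-a_i)$ with $s\in(0,1)^d$. Write $z=\Psi(\xi,s)$. The Jacobian in $s$ is $J(\xi,s)=\prod_i(b_i-a_i)$. Let $\Omega$ be the disjoint union of these finitely many unit cubes, and set

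$$A(\xi,s)=\big(J,\Psi,V(\xi,\Psi)\big),\qquad E(\xi,\phi,\lambda,s)=U_\lambda(\phi,\Psi)-V(\xi,\Psi).$$

Both maps are bounded and subanalytic, and $A$ is $C^1$ on $Q\times\Omega$. Define $G_0(j,z,a)=jH(z,a)$ and $G((j,z,a),E)=j[H(z,a+E)-H(z,a)]$. A change of variables gives

$$\hat{\mathcal R}(\xi)=\int_\Omega G_0(A)\,ds,\qquad\mathcal R_\lambda(\phi)-\hat{\mathcal R}(\xi)=\int_\Omega G(A,E)\,ds.$$

Since $G$ is $C^2$ and $G(\cdot,0)=0$, we have $|\partial_EG|\le C_H$ and $|\partial_AG|\le C_H|E|$ on a ball containing all relevant arguments. Let $A',E'$ denote the values at $(\xi',\phi')\in Q\times\Phi$, with the same $\lambda$. Then

$$\big|[\mathcal R_\lambda(\phi')-\hat{\mathcal R}(\xi')]-[\mathcal R_\lambda(\phi)-\hat{\mathcal R}(\xi)]\big|\le C_H\,\mathcal N_\lambda(\xi,\phi;\xi',\phi'),\tag{6}$$

where

$$\mathcal N_\lambda(\xi,\phi;\xi',\phi')=\int_\Omega\big(|E'-E|+|E|\,|A'-A|\big)\,ds.$$

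The function $\mathcal N$ does not involve $H$. By (F4), it is definable in $\mathbb R_{\rm an,exp}$, jointly in all its arguments. In the rest of this proof, "definable" refers to that structure.

Let $S\subset Q$ be a definable $C^1$ cell of dimension $\ell\ge1$. It suffices to prove the assertions on a relatively open definable subset of $S$ whose complement has smaller dimension. We can then decompose the complement into cells and repeat. The process ends at points, where there is nothing to prove.

Fix a definable $C^1$ diffeomorphism $\gamma:O\to S$ with $O\subset\mathbb R^\ell$ open. We abbreviate $A(\gamma(\sigma),s)$, $\pi(\gamma(\sigma))$, and $\hat{\mathcal R}(\gamma(\sigma))$ to $A(\sigma,s)$, $\pi(\sigma)$, and $\hat{\mathcal R}(\sigma)$. We do the same in $E$, $\mathcal N$, and $\delta$.

**Step 2: smoothness of $\hat{\mathcal R}$.** Put $\dot A(\sigma)=\partial_\sigma A(\sigma,\cdot)$. By Lemma A.1(c) and Fatou's lemma, $\|\dot A(\sigma)\|_{L^1(\Omega)}$ is locally integrable on $O$. It is therefore finite on a set $O_1$ of full measure.

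The derivative of $A$ along tangent vectors of $Q$ is subanalytic. Applying (F4) and then substituting $(\gamma,D\gamma)$ shows that $O_1$ and the function $\|\dot A(\sigma)-\dot A(\sigma')\|_{L^1}$ are definable.

Since $L^1(\Omega)$ is separable, there are points $\sigma_i\in O_1$ such that the $\dot A(\sigma_i)$ are dense in $\dot A(O_1)$. For each integer $j\ge1$, the definable sets

$$\{\sigma\in O_1:\|\dot A(\sigma)-\dot A(\sigma_i)\|_{L^1}<1/j\},\qquad i\ge1,$$

cover $O_1$. Their boundaries are null. A point of $O_1$ outside all these boundaries is interior to $O_1$ and is a point of $L^1$-continuity of $\dot A$. The points of $O$ lacking either property thus form a definable null set. Remove its closure from $O$.

On the remaining set, $\dot A$ is continuous into $L^1(\Omega)$. Since $\nabla G_0(A)$ is bounded and continuous, the map

$$\sigma\mapsto\int_\Omega\nabla G_0(A(\sigma,s))\,\partial_\sigma A(\sigma,s)\,ds$$

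is continuous. By Fubini's theorem, its integrals along segments are the increments of $\hat{\mathcal R}$. Hence $\hat{\mathcal R}$ is $C^1$ on $O$.

**Step 3: a definable bound for the gradient error.** For each signed coordinate vector $e$ of $\mathbb R^\ell$, put

$$K_e(\sigma,\phi,\lambda)=\liminf_{t\downarrow0}\frac1t\inf_{\phi'\in\Phi}\Big\{\big|\phi'-\phi-\pi(\sigma+te)+\pi(\sigma)\big|+\mathcal N_\lambda(\sigma,\phi;\sigma+te,\phi')\Big\}.$$

The sum $K=\sum_eK_e\in[0,\infty]$ is definable and does not involve $H$.

Suppose that $K=K(\sigma,\phi,\lambda)$ is finite and $v\in\hat\partial\mathcal R_\lambda(\phi)$. Choose $t_j\downarrow0$ and $\phi'_j\in\Phi$ for which the expression in braces is at most $(K+o(1))t_j$. Then

$$|\phi_j'-\phi-t_jD\pi(\sigma)e|\le(K+o(1))t_j,$$

and (6) gives

$$\mathcal R_\lambda(\phi'_j)-\mathcal R_\lambda(\phi)\le t_jD\hat{\mathcal R}(\sigma)e+(C_HK+o(1))t_j.$$

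Insert these bounds into the subgradient inequality, divide by $t_j$, and let $j\to\infty$. Doing this for both $e$ and $-e$ yields

$$|\langle v,D\pi(\sigma)e\rangle-D\hat{\mathcal R}(\sigma)e|\le(C_H+|v|)\,K(\sigma,\phi,\lambda).\tag{7}$$

**Step 4: the bound tends to zero.** We claim that, for $\sigma$ outside a definable set with empty interior,

$$K(\sigma,\phi,\lambda)\to0\qquad\text{as }\delta(\sigma,\phi,\lambda)\to0.\tag{8}$$

Suppose not. The limit superior in (8) is a definable function of $\sigma$, so by cell decomposition it exceeds some $\varepsilon>0$ on an open box. On that box, define

$$r(\sigma,\lambda)=\inf\{\delta(\sigma,\phi,\lambda):\ \phi\in\Phi,\ K(\sigma,\phi,\lambda)>\varepsilon\}\in[0,\infty].$$

Since $\delta\ge\lambda$, we have $\liminf_{\lambda\to0}r(\sigma,\lambda)=0$. By monotonicity (F1), this lower limit is a limit. Lemma A.1(d), applied to $\sup_{\lambda'\le\lambda}\min\{1,r(\sigma,\lambda')\}$, gives a compact box $B$ with nonempty interior on which the convergence is uniform.

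Definable choice now provides a map $\phi(\sigma,\lambda)$, for $\sigma\in B$ and small $\lambda$, such that

$$K(\sigma,\phi(\sigma,\lambda),\lambda)>\varepsilon,\qquad\tau_\lambda:=\sup_{\sigma\in B}\delta(\sigma,\phi(\sigma,\lambda),\lambda)\to0.$$

Put $\zeta_\lambda(\sigma)=\phi(\sigma,\lambda)-\pi(\sigma)$ and $E_\lambda(\sigma,s)=E(\sigma,\phi(\sigma,\lambda),\lambda,s)$. In the definition of $K_e$, take $\phi'=\phi(\sigma+te,\lambda)$. Integrate over a box $B'\subset\operatorname{int}B$ of positive volume, and use Fatou's lemma. Lemma A.1(c), applied to the definable families $\zeta_\lambda$, $E_\lambda(\cdot,s)$, and $A(\cdot,s)$, gives

$$\varepsilon\operatorname{vol}(B')\le C\sup_B|\zeta_\lambda|+C\int_\Omega\sup_{\sigma\in B}|E_\lambda(\sigma,s)|\,ds,\tag{9}$$

with $C$ independent of $\lambda$.

The first term is at most $C\tau_\lambda$. For fixed $s$, the points $(\gamma(\sigma),\Psi(\gamma(\sigma),s))$ with $\sigma\in B$ form a compact subset of one cell in $D_0$. At these points $|E_\lambda|\le\eta(\cdot,\cdot,\tau_\lambda)$, which tends to zero uniformly by Lemma A.1(d). By bounded convergence, the right side of (9) tends to zero. This contradiction proves (8).

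Remove the closure of the exceptional set from $O$. On what remains, (7) and (8) give (2), because the vectors $D\gamma(\sigma)e$ span the tangent space. None of the removed sets depends on $H$. ∎

### B.4. Proof of Theorem 4.7

(i) The unstable pairs form a subanalytic set. A parameter is regular exactly when its fiber in this set has empty interior, so $\Phi_{\rm reg}$ is subanalytic. The choices

$$\hat\Phi=\Phi_{\rm reg},\qquad\pi=\mathrm{id},\qquad V=U_0,\qquad\delta(\xi,\phi,\lambda)=|\phi-\xi|+\lambda$$

define a limit family with $\hat{\mathcal R}=\mathcal R$. Proposition B.1 gives (i).

(ii) Decompose $\Phi\times Z$ into cells on which the $u_x$ are continuous and the $\Delta_x$ are continuous with constant sign. Open cells consist of stable pairs. Over an open cell of $\Phi$, all other cells have null fibers. Hence $\Phi\setminus\Phi_{\rm reg}$ is null, which proves the covering statement. We take the decomposition in Step 1 to refine this one.

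Let $Q$ be an open cell in Step 1, and let $\gamma$ be the identity. Every nonzero component of $E(\sigma,\sigma,\lambda,s)$ has the form $\lambda/(\lambda+\Delta)$, where $\Delta=\Delta_x(\sigma,\Psi(\sigma,s))$ is positive, continuous, and subanalytic on $Q\times(0,1)^d$.

For small $r$, the minimum of $\Delta$ over the points at distance at least $r$ from the complement of $Q\times(0,1)^d$ is positive and subanalytic in $r$. By (F2), it is at least $cr^j$ for some $c,j>0$. One pair $c,j$ serves all of the finitely many cells and components. For a compact box $B\subset Q$ and small $r$, we obtain

$$\int_\Omega\sup_{\sigma\in B}|E(\sigma,\sigma,\lambda,s)|\,ds\le C(r+\lambda r^{-j}).$$

With $r=\lambda^{1/(j+1)}$, this is at most $C\lambda^{2\beta}$, where $2\beta=1/(j+1)$.

Now define

$$K'(\sigma,\lambda)=\sum_e\lim_{t\downarrow0}t^{-1}\mathcal N_\lambda(\sigma,\sigma;\sigma+te,\sigma+te).$$

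The limits exist in $[0,\infty]$ by (F1), and $K'$ is definable in $\mathbb R_{\rm an,exp}$. As in (9), $\int_{B'}K'\,d\sigma\le C_{B'}\lambda^{2\beta}$ for every compact box $B'\subset Q$ and small $\lambda$.

Take a cell decomposition of $Q\times(0,1)$ compatible with $\{K'>\lambda^\beta\}$. The integral bound prevents the lowest cell over any open projected cell from lying in this set. Thus each point of an open projected cell has a box neighborhood on which $K'\le\lambda^\beta$ for all small $\lambda$.

By (6), all Dini derivatives of $\mathcal R_\lambda-\mathcal R$ along coordinate lines in this box are bounded in absolute value by $C_H\lambda^\beta$. The difference is therefore $O(\lambda^\beta)$-Lipschitz there. Finally, refine the partition from (i) into cells compatible with these projected cells. Refinement preserves (i). ∎

### B.5. Proof of Theorem 4.9

Consider the uniformly bounded subanalytic family of compact sets

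$$\Gamma_{\phi,\lambda}=\{(\phi,\lambda)\}\times\overline{\{(z,U_\lambda(\phi,z)):z\in Z\}}.$$

By (F5), its Hausdorff closure is a subanalytic family. Keep the members whose temperature coordinate is zero, and write them as

$$\Gamma_\xi=\{(\pi(\xi),0)\}\times\Gamma'_\xi,\qquad\xi\in\hat\Phi.$$

Let $\delta(\xi,\phi,\lambda)$ be the Hausdorff distance between $\Gamma_\xi$ and $\Gamma_{\phi,\lambda}$. This function is subanalytic and satisfies Definition 4.8(a).

For $z\in Z$, the fiber $\Gamma'_\xi(z)\subset\mathcal K$ contains every cluster point of the bounded vectors $U_\lambda(\phi,z)$ as $\delta(\xi,\phi,\lambda)\to0$. It is therefore nonempty. Choose $V(\xi,z)\in\Gamma'_\xi(z)$ subanalytically.

Take any sequence $(\phi_k,\lambda_k)\to\xi$. Every point of $\Gamma'_\xi$ is a limit of points on the graphs of $U_{\lambda_k}(\phi_k,\cdot)$. Hence, for each $r>0$,

$$\operatorname{diam}\Gamma'_\xi(z)\le\liminf_k\ \big[\operatorname{osc}_rU_{\lambda_k}(\phi_k,\cdot)\big](z).$$

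Fatou's lemma and Lemma A.1(a) give $\int_Z\operatorname{diam}\Gamma'_\xi(z)\,dz\le Cr$ for all $r>0$. Almost every fiber is therefore a singleton, which proves Definition 4.8(b).

The nonempty compact subsets of a closed ball form a compact space in the Hausdorff metric. So every sequence with $\lambda_k\to0$ has a subsequence converging to some $\xi$. Along it, $\mathcal R_{\lambda_k}(\phi_k)\to\hat{\mathcal R}(\xi)$ by bounded convergence.

The liminf inequality of Theorem 4.3 gives $\hat{\mathcal R}(\xi)\ge\mathcal R_*(\pi(\xi))$ for all $\xi$. A sequence attaining $\mathcal R_*(\phi)$ has a subsequential limit $\xi$ over $\phi$, and equality holds at this $\xi$. This proves (i). Part (ii) is Proposition B.1. ∎

### B.6. Proof of Corollary 5.1

The identity $\partial_\lambda\frac{\lambda}{\lambda+\Delta}=\frac{\Delta}{(\lambda+\Delta)^2}$ gives $|\partial_\lambda U_\lambda|\le|U_\lambda-U_0|/\lambda$. Integrating in $\lambda$ and using (5), we obtain

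$$\sup_\Phi|\mathcal R_\lambda-\mathcal R_{\lambda'}|\le C\big(\lambda^\alpha-(\lambda')^\alpha\big)\qquad\text{for }\lambda'\le\lambda.$$

Hence $\mathcal R_{\lambda_k}(\phi_k)+C\lambda_k^\alpha$ is nonincreasing and bounded below. By Theorem 4.5(ii), $\mathcal R(\phi_k)$ converges to the same limit. Every cluster point $\phi$ is critical on its stratum by Theorem 4.7. Since $\phi$ is regular, the limit equals $\mathcal R(\phi)$.

If the $\Lambda_x$ are subanalytic, so is the bounded integrand $\sum_xp_0(x\mid\phi,z)\Lambda_x(z,u_x(\phi,z))$. By (F4), $\mathcal R$ is then definable in $\mathbb R_{\rm an,exp}$. Its critical set on each stratum is a finite union of connected $C^1$ cells, and $\mathcal R$ is constant on each of them. ∎

### B.7. Proof of Proposition 6.1

Let $g(\phi,z)$ be bounded, let $|\kappa(z)|\le1$, and fix $L>\max\{1,\sup|g|\}$. Take $x\in\{0,1\}$ with no continuous decision, and let both the cost and the loss be $(1-x)y_0+xy_1$. Use the ambiguity set of all laws on $[0,2L]^2$ with

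$$\mathbb Ey_0\le L,\qquad\mathbb Ey_1\le L+g(\phi,z).$$

Then $F_1-F_0=g$. Let the data satisfy $y=(1,1+\kappa(z))$. With $\varsigma(t)=1/(1+e^t)$, we have

$$\mathcal R_\lambda(\phi)=1+\mathbb E\big[\kappa(z)\,\varsigma(g(\phi,z)/\lambda)\big].$$

For (i) and (ii), take $\Phi=[0,1]$ and $z$ uniform on $\{1,2\}$, with $\kappa(1)=1$ and $\kappa(2)=-1$. Let $g(\phi,1)=(1+b(\phi))a(\phi)$ and $g(\phi,2)=a(\phi)$, where $a\ge0$ and $0\le b\le1$. Then

$$\mathcal R_\lambda=1+\Theta(a/\lambda,b),\qquad\Theta(t,b)=\tfrac12\big[\varsigma((1+b)t)-\varsigma(t)\big].$$

We have $|\Theta(t,b)|\le te^{-t}$. The function $\vartheta(b)=\min_{t\ge0}\Theta(t,b)$ satisfies $\vartheta(1)<0=\vartheta(0)$.

(i) For $a(\phi)=\phi$ and $b\equiv1$, we get $\mathcal R\equiv1$ and $\min\mathcal R_*=1+\vartheta(1)<1$.

(ii) Take $a(\phi)=e^{-1/\phi}$ and $b(\phi)=\sin^2(\log\phi)$, with $g(0,\cdot)=0$. Then $g$ is $C^\infty$ in $\phi$. When $a(\phi)/\lambda$ stays in a compact subset of $(0,\infty)$, we have $\log\phi=-\log\log(1/\lambda)+o(1)$ uniformly. Outside a sufficiently large such subset, $|\Theta|$ is uniformly small. Therefore

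$$\min\mathcal R_\lambda=1+\vartheta\big(\sin^2(\log\log(1/\lambda))\big)+o(1).$$

This has no limit, whereas epi-convergence on a compact set forces the minima to converge.

(iii) Take $z$ uniform on $[0,1]$, $\kappa\equiv1$, and $g=z^j$. Then

$$\mathcal R_\lambda-\mathcal R=\int_0^1\varsigma(z^j/\lambda)\,dz\ge\varsigma(1)\lambda^{1/j}\ge\lambda^{1/j}/4.$$

(iv) Put $\psi(t)=\int_{\mathbb R}\varsigma(s^2+t^2)\,ds$, and fix $0<c<\min\{1/2,\psi(0)-\psi(1)\}$. Let $\Phi=[-1,1]$, and let $z$ be uniform on $[-1,1]\cup[2,4]$. On $[-1,1]$, set $g=z^2+\phi^2$ and $\kappa=-1$. On $[2,4]$, set $g=z-3-c\phi$ and $\kappa=1$.

Condition (U) and all our assumptions hold, and $\mathcal R(\phi)=1+(1+c\phi)/4$. For $|t|\le1$,

$$\mathcal R_\lambda(t\sqrt\lambda)=\mathcal R(0)+\tfrac14\sqrt\lambda\,\big(ct-\psi(t)\big)+O(\lambda).$$

For small $\lambda$, the value at $t=0$ is below the values at $t=\pm1$. Hence $\mathcal R_\lambda$ has a local minimizer in $(-\sqrt\lambda,\sqrt\lambda)$, although $\mathcal R'(0)=c/4\neq0$. ∎
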